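# Underparameterized Neural Networks Can Forget a Top NTK Eigenfunction in Time Linear in the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Bowman and Montúfar proved that a shallow network of width $m$, trained by gradient flow on the mean squared error, learns the top eigenfunctions of the Neural Tangent Kernel (NTK) at rates given by their eigenvalues. Their guarantee stops at a time of order $\sqrt m$. We show that, up to logarithmic factors, it extends to time $m$ and no further. For the lower bound we construct a regression task on which a randomly initialized softplus network learns the second eigenfunction at the predicted rate and then loses all of it. The task never changes during training, and the failure persists with infinitely many samples. The cause is a small set of nearly identical inputs with opposite labels, which slowly switches off every neuron on the rest of the data.

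## 1 Introduction

Networks trained by gradient methods tend to fit the simple components of a target first (Rahaman et al., 2019). The Neural Tangent Kernel (Jacot et al., 2018) makes this precise: at infinite width and with infinite data, the error along an eigenfunction with eigenvalue $\sigma_k$ decays like $e^{-\sigma_kt}$. In that limit, a component that has been learned stays learned.

Bowman and Montúfar (2022a) carried this picture to finite width $m$ and finite sample size $n$. Their "damped deviations" principle says that a perturbation of the kernel is divided by $\sigma_k$ before it affects the top $k$ eigenfunctions, so it does not accumulate over time. Yet their theorem has a stopping time, of order at most $\sqrt m$, even for those eigenfunctions. One might suspect that this is an artifact. A top eigenfunction is easy to fit, the loss only decreases, and with unlimited data there is no overfitting. Can a wide network really lose such a component after learning it?

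We show that it can, and we locate the earliest time at which this can happen.

### 1.1 Related Work

Spectral bias on the training set was established by Arora et al. (2019) and Cao et al. (2021). Off the training set, Theorem 3.5 of Bowman and Montúfar (2022a) controls the top eigenfunctions for $t\ll\min\{\sqrt m,\sqrt{n/p}\}$, where $p$ is the number of parameters. Bowman and Montúfar (2022b) removed $p$ and treated deep networks, for $t\ll\min\{m^{1/4},\sqrt n\}$. Nguyen and Mücke (2023) give sufficient widths for optimal rates under a source condition. These results are all upper bounds.

The closest lower bound is due to Boix-Adserà and Littwin (2023). Sharpening Chizat et al. (2019), they bound the distance between a two-layer network and its linearization by $O(t/\sqrt m)$. They show that their general bound is tight using a one-parameter quadratic model whose kernel has size $1/t$. That example concerns a direction which is only just being learned, where there is no damping. Ours concerns a randomly initialized network and a direction that was learned long before.

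Montanari and Urbani (2025) use dynamical mean field theory to predict "feature unlearning" at late times, as a network overfits a finite noisy sample. Imai et al. (2026) study the loss of first-layer alignment with a teacher through a fast–slow reduction. In our example the network stops fitting the training inputs that carry almost all of the mass. To our knowledge, no earlier result proves that an NTK eigenfunction can be learned and then lost under population gradient flow.

We borrow several ideas. The bound $|\theta_t-\theta_0|=O(\sqrt t)$ appears in Chizat et al. (2019) and Boix-Adserà and Littwin (2023). Comparing a network with independent neurons is standard in mean field theory (Mei et al., 2018). Slow drift along a manifold of fitted solutions is studied by Katzenberger (1991) and Li et al. (2022), and dying neurons by Lu et al. (2020).

### 1.2 Our Contributions

- Theorem 3.4 extends the guarantee for the top eigenfunctions to $t\ll\min\{m,n\}$, under the assumptions of Bowman and Montúfar (2022a).
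- Theorem 3.5, our main result, gives a task on which the second eigenfunction is learned and then completely forgotten by time $m$.
- Corollary 3.6 concludes that the worst-case horizon is $m$. This is sharp up to logarithmic factors for bounded bias initializations, and up to $e^{O(\sqrt{\log m})}$ for Gaussian ones.

## 2 Gradient Dynamics and Damped Deviations

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. The norm and inner product of $L^2(\rho)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$, where $\rho$ is the input distribution on $X\subset\mathbb R^d$. We put $\tilde x=(x,1)$ and let $\varphi$ be the standard normal density.

### 2.2 Gradient Dynamics and the NTK Integral Operator

A neuron is $\vartheta=(a,\omega)$ with $\omega=(w,b)\in\mathbb R^{d+1}$. The network is
$$f(x;\theta)=\frac1{\sqrt m}\sum_{j=1}^m\psi_x(\vartheta_j)+b_0,\qquad \psi_x(\vartheta)=a\,\sigma(\omega\cdot\tilde x).$$
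Given independent samples $x_1,\dots,x_n\sim\rho$, all parameters follow the gradient flow of
$$\Phi(\theta)=\frac1{2n}\sum_{i=1}^n\big(f(x_i;\theta)-f^*(x_i)\big)^2.$$
We allow $n=\infty$, meaning the population loss. Write $f_t=f(\cdot\,;\theta_t)$ and $r_t=f_t-f^*$.

Let $K_t(x,x')=\nabla_\theta f_t(x)\cdot\nabla_\theta f_t(x')$ and $K^\infty=\mathbb EK_0$. The operator $T_{K^\infty}g=\int K^\infty(\cdot,x)g(x)\,d\rho(x)$ has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and orthonormal eigenfunctions $\phi_k$. Let $P_k$ project onto the first $k$ of them. Replacing $\rho$ by the empirical measure gives an operator $T_n$. Replacing also $K^\infty$ by $K_s$ gives $T_n^s$.

### 2.3 The Limits of Damping

The following inequality holds under the assumptions of Section 3.

**Lemma 2.1** (Bowman and Montúfar, 2022a, Lemma 2.3 and Appendix C). *For all $t$ and $k$,*
$$\|P_k(r_t-e^{-tT_{K^\infty}}r_0)\|_2\le\frac{1-e^{-\sigma_kt}}{\sigma_k}\,\sup_{s\le t}\|(T_{K^\infty}-T_n^s)r_s\|_2 .$$

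Damping therefore protects $\phi_k$ until the kernel changes by an amount comparable to $\sigma_k$. A typical neuron moves $O(\sqrt{t/m})$, so a change of constant size needs time of order $m$.

A large change need not be harmful, however. Heuristically, even one neuron that stays responsive to $\phi_k$ contributes $1/m$ to the kernel, which is enough to matter at time $m$. Our construction therefore disables all $m$ neurons, and does so almost simultaneously.

## 3 Main Results

We use the two initialization schemes of Bowman and Montúfar (2022a). In the first, the entries of $w_j$ and the parameters $b_j,a_j,b_0$ are independent, with centered unit-variance subgaussian laws $\mathcal W,\mathcal B,\mathcal A,\mathcal B'$. In the second, the *doubling trick*, $m/2$ neurons are drawn in this way, each is copied with $a_j$ negated, and $b_0=0$. We also keep their assumptions.

**Assumption 3.1.** The activation $\sigma$ is $C^2$, with $\sigma'$ and $\sigma''$ bounded.

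**Assumption 3.2.** The set $X$ is compact, $\rho$ has full support in $X$, and $|x|\le M$ on $X$.

**Assumption 3.3.** The operator $T_{K^\infty}$ is strictly positive.

### 3.1 Retention

**Theorem 3.4.** *Let $S_0=\max\{1,\|r_0\|_\infty\}$. There is a quantity $\mathsf C$, polynomial in $M$, $d$ and $\log(m/\delta)$, such that the following holds for $m\ge\mathsf C$ with probability at least $1-\delta$. For all $k$ and all $t\le m/S_0^2$,*
$$\|P_k(r_t-e^{-tT_{K^\infty}}r_0)\|_2\le\frac{1-e^{-\sigma_kt}}{\sigma_k}\;\mathsf C\,S_0^2\sqrt{\frac{1+t}{\min\{m,n\}}} .$$
*The polynomial depends only on $\sigma$ and the initialization laws.*

The proof is in Appendix A. It is a short refinement of the original argument, and serves as the benchmark for the lower bound.

### 3.2 Forgetting

Choose $1\le\beta=O(\sqrt{\log m})$ with $\mathbb P_{b\sim\mathcal B}(|b|>\beta)\le m^{-2}$, taking $\beta$ constant when $\mathcal B$ is bounded. Put
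$$\Gamma=e^\beta\log m .$$
Thus $\Gamma=O(\log m)$ for uniform biases, and $\Gamma=e^{O(\sqrt{\log m})}=m^{o(1)}$ in every case.

**Theorem 3.5.** *Let $\sigma(z)=\log(1+e^z)$, let $\mathcal W=N(0,1)$, and let $\mathcal A$ be uniform on $\{\pm1\}$. There are constants $C,C'$ such that the following holds for all large $m$, with $S=\Gamma^C$. Take $\alpha=1$ with either initialization scheme, or $\alpha=1/S$ with the doubling trick. Then there are a deterministic distribution $\rho$, target $f^*$ and times $T_1<T_2$ such that:*

- *Assumptions 3.1–3.3 hold with $d,M\le\log^Cm$, and $\sigma_2$ is a simple eigenvalue of order $\log^{-2}m$;*
- *$\|f^*\|_\infty=\alpha S$ and $\langle f^*,\phi_2\rangle_2=\alpha$;*
- *$T_2\le m/\alpha^2$ and $T_2-T_1\ge m/(\alpha^2S)$.*

*Moreover, for each $n\in[m^2,\infty]$, both of the following hold with probability $1-o(1)$.*

1. *(Learning.) For all $t\le m/\Gamma^{C'}$,*
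$$\big|\langle r_t,\phi_2\rangle_2-e^{-\sigma_2t}\langle r_0,\phi_2\rangle_2\big|\le\Gamma^{C'}\sqrt{(1+t)/m}.$$
2. *(Forgetting.) For all $t\in[T_1,T_2]$,*
$$|\langle f_t,\phi_2\rangle_2|\le1/m .$$

The proof occupies Appendices B–D. With $\alpha=1$, the coefficient of $\phi_2$ in the network reaches $1$ in polylogarithmic time, stays there until time $m^{1-o(1)}$, and has dropped to $0$ by time $m$. With $\alpha=1/S$, the target satisfies $\|f^*\|_\infty=1$, and a component of size $1/S$ is learned and then lost by time $mS^2$. In both cases $n\gg p$, so the network is underparameterized.

**Corollary 3.6.** *Take the activation and initialization of Theorem 3.5 and a large constant $C$. Consider all problems satisfying Assumptions 3.2 and 3.3 with $d,M,\|f^*\|_\infty,\sigma_2^{-1}\le\Gamma^C$ and $n\ge m^2$. Let*
$$\mathrm{Err}(T)=\sup_{t\le T}\|P_2(r_t-e^{-tT_{K^\infty}}r_0)\|_2 .$$
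*There is $C'$ such that every such problem has $\mathrm{Err}(m/\Gamma^{C'})=o(1)$, while some such problem has $\mathrm{Err}(m)\ge1-o(1)$. Both statements hold with probability $1-o(1)$.*

In particular, no bound of the form $(1+t)^u/m^v$ with $v>u\ge0$ can replace the width term of Theorem 3.4. This remains so for $n=\infty$, and with any prefactor polynomial in $d$, $M$, $S_0$, $\sigma_k^{-1}$ and $\log m$.

The construction works as follows. Two *clean* inputs carry mass $1-o(1)$, and $\phi_2$ is the function that tells them apart. The remaining mass lies on pairs of inputs at distance $O(m^{-1/2})$ with opposite labels. The network cannot fit these pairs quickly, so they exert a weak, nearly constant force on each neuron.

One family of pairs makes all the $|a_j|$ grow at the same exponential rate. A second family turns this growth into a common downward drift of the preactivations at the clean inputs. Until the neurons are almost dead, tiny adjustments keep the clean inputs fitted, so these inputs barely resist the drift. Once the neurons are dead, the network outputs essentially $b_0$ at both.

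## 4 Conclusion and Future Directions

Damping protects the top eigenfunctions for a time nearly linear in the width. In the worst case it protects them no longer, whatever the sample size. The stopping time of Bowman and Montúfar (2022a) can therefore be squared, but it cannot be removed.

Our example depends on $m$, uses Rademacher output weights, and needs slowly growing dimension, input norm and label ratio $S$. We prove forgetting on a long time interval, not for all later times. We also do not claim that the square root or the dependence on $n$ in Theorem 3.4 is optimal. It would be interesting to know whether forgetting occurs for a fixed smooth input distribution, and whether it can be permanent.

# Appendix

## A Proof of Theorem 3.4

Here $\mathsf C$ may change from line to line, and a superscript $0$ denotes an initial value. We use two known facts.

- For $m\ge\mathsf C$, with probability $1-\delta$ we have $\|K_0-K^\infty\|_\infty\le\mathsf C/\sqrt m$ and $\max_j|\vartheta_j^0|\le\mathsf C$ (Bowman and Montúfar, 2022a, Appendix B.4).
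- The average of $n$ independent centered vectors of norm at most $c$ in a Hilbert space has norm at most $c\sqrt{2\log(2/\delta)/n}$, with probability $1-\delta$ (Rosasco et al., 2010, Section 2.4).

**Kernel deviations.** By Cauchy–Schwarz, $|\theta_t-\theta_0|^2\le t\int_0^t|\dot\theta|^2\le t\,\Phi(\theta_0)$. Hence $|\theta_t-\theta_0|\le R:=S_0\sqrt t\le\sqrt m$.

Assumption 3.1 gives $|\nabla\psi_x(\vartheta)-\nabla\psi_x(\vartheta^0)|\le\mathsf C(1+|a^0|)|\vartheta-\vartheta^0|$. Therefore $|\nabla_\theta f_t(x)-\nabla_\theta f_0(x)|\le\mathsf CR/\sqrt m$, while $|\nabla_\theta f_0(x)|\le\mathsf C$. Since the loss decreases,
$$\|(T_n-T_n^t)r_t\|_2\le S_0\|K^\infty-K_t\|_\infty\le\mathsf CS_0(1+R)/\sqrt m .$$

**Sampling error.** Put $A=T_{K^\infty}-T_n$ and $\epsilon=\min\{m,n\}^{-1/2}$. Apply the second fact to the functions $1$, $r_0$, $\sigma(\omega\cdot\tilde x)$ and $\sigma'(\omega\cdot\tilde x)\tilde x_l$. Here $\omega$ ranges over an $m^{-1/2}$-net of the ball of radius $\mathsf C+\sqrt m$, and the logarithm of the size of this net is at most $\mathsf C$.

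Since $\|Ag\|_2\le\mathsf C\|g\|_\infty$, the resulting bounds extend to the whole ball:
$$\|A[\sigma(\omega\cdot\tilde x)]\|_2\le\mathsf C\epsilon(1+|\omega|),\qquad\|A[\sigma'(\omega\cdot\tilde x)\tilde x_l]\|_2\le\mathsf C\epsilon .$$
With $\omega_s=\omega^0+s(\omega-\omega^0)$ we have
$$\psi_x(\vartheta)-\psi_x(\vartheta^0)=(a-a^0)\,\sigma(\omega\cdot\tilde x)+a^0\int_0^1\sigma'(\omega_s\cdot\tilde x)\,(\omega-\omega^0)\cdot\tilde x\,ds .$$
So $A$ maps this function to one of norm at most $\mathsf C\epsilon(|\vartheta-\vartheta^0|+|\vartheta-\vartheta^0|^2)$. Summing over neurons and including $b_0$ gives
$$\|Ar_t\|_2\le\mathsf C\epsilon\,(S_0+R+R^2/\sqrt m)\le\mathsf C\epsilon\,(S_0+R).$$
Both bounds increase with $t$, so Lemma 2.1 completes the proof. ∎

## B The Construction

From now on $\sigma$ is softplus. Its derivatives of order at least one are bounded, and those of order at least two decay exponentially. We also use
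$$\sigma(z),\ \sigma'(z),\ \sigma''(z)\le e^z,\qquad\sigma'(z)\ge\tfrac12\min\{1,e^z\}.\tag{1}$$

Set $L=\log m$, $q=L^\kappa$ and $N=\lceil q^8\rceil$. The absolute constant $\kappa\ge40$ is fixed in Lemma C.2. In Appendices B and C, the constants $C$ and those in $O(\cdot)$ do not depend on $\kappa$, and $m$ is large in terms of $\kappa$.

### B.1 The Data

Let $d=3N+4$. With $h$ ranging over $1,\dots,N$, name the basis vectors and the corresponding coordinates of $w$ as follows:

- $e_0,e_+,e_-,e_h$, with coordinates $w_0,w_+,w_-,w_h$;
- $e_0',e_h'$, with coordinates $u_0,u_h$;
- $e_h''$, with coordinates $v_h$.

The clean inputs are $x_\pm=(e_0+e_\pm)/L$, each of mass $(1-q^{-3})/2$. Their labels are $\alpha\phi(x_\pm)$, where
$$\phi=(1_{x_+}-1_{x_-})/\sqrt{1-q^{-3}} .$$

There are also $2N$ pairs $x_i^\pm=p_i\pm\alpha c_io_i/\sqrt m$, with labels $\pm\alpha S$. Each pair has mass $\rho_*=q^{-3}/(2N)$, split evenly between its points.

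| Family | Center $p_i$ | Direction $o_i$ | Coefficient $c_i$ |
|---|---|---|---|
| Synchronizing, $i=h$ | $e_0/(2L)+qe_h$ | $e_h'$ | $c_*/\sqrt{Nq}$ |
| Steering, $i=N+h$ | $-2Le_0+L^5e_h''$ | $e_0'$ | $1/(L^2N)$ |

The constant $c_*>0$ is defined by $c_*^2\varphi(0)\int(\sigma'')^2=1$. All inputs have norm at most $2q$.

A *site* is a clean input or a pair. Each site has a *private coordinate* on which no other site depends: $w_\pm$ for $x_\pm$, $w_h$ for pair $h$, and $v_h$ for pair $N+h$.

### B.2 The Spectrum

**Lemma B.1.** *The operator $T_{K^\infty}$ is strictly positive. Its second eigenvalue is simple and of order $L^{-2}$, with eigenfunction $\phi$.*

*Proof.* Suppose that $\sum_x\mu_x\nabla\psi_x=0$ almost surely. The $w_\pm$ components give $\mu_{x_\pm}=0$. The private component of pair $i$ gives
$$\mu_{x_i^+}\sigma'(\omega\cdot\tilde x_i^+)+\mu_{x_i^-}\sigma'(\omega\cdot\tilde x_i^-)=0.$$
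These two preactivations have full support in $\mathbb R^2$, so both coefficients vanish. This proves strict positivity.

Swapping $e_+$ and $e_-$ preserves $\rho$ and $K^\infty$, and $\phi$ spans the functions that are odd under the swap. So $\phi$ is an eigenfunction, with eigenvalue
$$\tfrac12\rho(x_+)\,\mathbb E|\nabla\psi_{x_+}-\nabla\psi_{x_-}|^2 .$$
This is $O(L^{-2})$, because $|x_+-x_-|=\sqrt2/L$. It is also at least a constant times $L^{-2}$, because the $w_+$ component of the difference is $a\sigma'(\omega\cdot\tilde x_+)/L$.

The output bias gives $\sigma_1\ge\langle1,T_{K^\infty}1\rangle_2\ge1$. Applying the min–max principle to the functions that vanish at $x_\pm$ gives $\sigma_3\le q^{-3}\max_xK^\infty(x,x)=O(1/q)$. The eigenvalue of $\phi$ lies strictly between these two. ∎

### B.3 The Potential

Appendix D shows that the pairs push each neuron along the gradient of
$$\mathcal V(\vartheta)=aV(\omega),\qquad V(\omega)=\sum_{i=1}^{2N}c_i\,(w\cdot o_i)\,\sigma'(\omega\cdot\tilde p_i).$$
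Put $z=b+w_0/(2L)$ and $\zeta=b-2Lw_0$. Then $V=V_1+V_2$, where
$$V_1=\frac{c_*}{\sqrt{Nq}}\sum_hu_h\,\sigma'(qw_h+z),\qquad V_2=\frac{u_0Q}{L^2},\qquad Q=\frac1N\sum_h\sigma'(L^5v_h+\zeta).$$

The gradients of $z$ and $\zeta$ are orthogonal, with squared norms $\gamma_1^2=1+1/(4L^2)$ and $\gamma_2^2=1+4L^2$. Thus $V_1$ and $V_2$ depend on orthogonal sets of coordinates. The preactivations at the clean inputs are
$$\omega\cdot\tilde x_\pm=\frac{1+1/(2L^2)}{\gamma_1^2}\,z-\frac{\zeta}{\gamma_2^2}+\frac{w_\pm}L .\tag{2}$$

Let $\mathsf R$ be the reflection that negates $a$, $u_0$ and every $u_h$. It preserves both $\mathcal V$ and the initial law of a neuron.

## C Dynamics of a Single Neuron

This section describes the flow $\vartheta'=\nabla\mathcal V(\vartheta)$ in three steps:

- Identify a set of typical initial conditions.
- Solve the gradient flows of $V_1$ and $V_2$ approximately.
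- Restore the output weight $a$, which acts as a change of clock.

### C.1 Typical Neurons

Write $\xi=(w_h,u_h)_{h\le N}$, and define
$$H(z)=\nabla_\xi V_1(\xi^0,z),\qquad\bar Q(\zeta)=\mathbb E_{g\sim N(0,1)}\,\sigma'(L^5g+\zeta),\qquad I_{jl}=\frac{\int\sigma^{(j+2)}\sigma^{(l+2)}}{\int(\sigma'')^2}.$$
Integration by parts gives $I_{00}=1$, $I_{01}=0$ and $I_{02}=-c_0$ with $c_0>0$.

Call an initial neuron *typical* if it satisfies the following conditions, all of which are invariant under $\mathsf R$.

- **(T1)** We have $|b^0|\le\beta$, and every coordinate of $w^0$ has absolute value at most $3\sqrt L$.
- **(T2)** For $|z|\le L$ and $0\le j,l\le3$, we have $|\partial_z^lV_1(\xi^0,z)|\le q^{-2/5}$ and $|H^{(j)}(z)\cdot H^{(l)}(z)-I_{jl}|\le q^{-1/2}$.
- **(T3)** For $|\zeta|\le L^5$ and $0\le l\le2$, we have $|\partial_\zeta^lQ(v^0,\zeta)-\bar Q^{(l)}(\zeta)|\le q^{-3}$.

**Lemma C.1.** *A neuron is typical with probability at least $1-2m^{-2}$.*

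*Proof.* Condition (T1) fails with probability at most $m^{-2}+2dm^{-9/2}$. Now fix $z$ and $\zeta$.

Given the $w_h$, the variable $\partial_z^lV_1$ is centered Gaussian with variance $O(1/q)$. Next,
$$H^{(j)}\cdot H^{(l)}=\frac{c_*^2}N\sum_h\Big[q\,u_h^2\,\sigma^{(j+2)}\sigma^{(l+2)}+q^{-1}\sigma^{(j+1)}\sigma^{(l+1)}\Big](qw_h+z).$$
Its expectation is
$$c_*^2\int\sigma^{(j+2)}(x)\,\sigma^{(l+2)}(x)\,\varphi\Big(\frac{x-z}q\Big)dx+O(1/q)=I_{jl}+O(1/q),$$
and its summands are independent with subexponential norm $O(q)$. Finally, $\partial_\zeta^lQ$ is an average of $N$ independent bounded variables.

By the Gaussian, Bernstein and Hoeffding tail bounds, with probability $1-m^{-4}$ the three deviations are $O(\sqrt{L/q})$, $O(q\sqrt{L/N})$ and $O(\sqrt{L/N})$, respectively. Take a union bound over grids of mesh $N^{-2}$, which have polylogarithmic size. Under (T1) all these functions are $N$-Lipschitz in $z$ or $\zeta$, so the bounds extend from the grids. ∎

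### C.2 The Two Families

Let $\Omega(s)$ solve $\Omega'=\nabla V(\Omega)$ from a typical initial condition, for $0\le s\le20L^5$. The coordinates of $V_1$ and those of $V_2$ evolve separately.

**Lemma C.2.** *If $\kappa$ is a large enough absolute constant, then along $\Omega$*
$$V_1=s+O(q^{-1/4}),\qquad|\nabla V_1|\le C,\qquad\nabla^2V_1\preceq\frac C{1+s}I .$$
*Moreover $z$ moves by $O(q^{-1/4})$, and each $w_h$ moves by at most $1/2$.*

*Proof.* The Euclidean coordinate is $z/\gamma_1$, and $\gamma_1\in[1,2]$ affects only constants. Consider the region $|\xi-\xi^0|\le L^6$, $|z-z^0|\le1$. There $\nabla_\xi^2\partial_z^lV_1$ is block diagonal for $l\le2$, with norm $O(q^2L^6/\sqrt{Nq})\le q^{-2}$. Taylor expansion in $\xi$ and (T2) give
$$V_1(\xi,z)=H(z)\cdot(\xi-\xi^0)+\mathrm{Rem},$$
where $\mathrm{Rem}$ and its derivatives of order at most two are $O(q^{-1/3})$.

Consider the line $\hat\Omega(s)=(\xi^0+sH(z^0),z^0)$. Since $|H\cdot H'|\le q^{-1/2}$, it is an approximate solution:
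$$|\nabla V_1(\hat\Omega)-\hat\Omega'|=O(q^{-1/3}).$$

We next bound the Hessian within distance $L^{-6}$ of $\hat\Omega(s)$. By (T2), $H$ and its first three derivatives are bounded. So the $\xi\xi$ block is $O(q^{-1/3})$, the mixed block is $O(1)$, and
$$\partial_z^2V_1=s\,H''(z^0)\cdot H(z^0)+o(1)\le1-c_0s .$$
On a vector $(\mathbf x,\mathbf z)$, the mixed term is at most
$$C|\mathbf x||\mathbf z|\le\frac{C^2|\mathbf x|^2}{2c_0(1+s)}+\frac{c_0(1+s)}2\,\mathbf z^2.$$
Adding the three contributions gives $\nabla^2V_1\preceq C_1(1+s)^{-1}I$, with $C_1$ independent of $\kappa$.

By Grönwall's inequality, the distance between the true flow and $\hat\Omega(s)$ is at most $Cq^{-1/3}(1+s)^{C_1+1}$, for as long as it stays below $L^{-6}$. Fix $\kappa$ so large that this bound is at most $q^{-1/4}$. It then holds on the whole interval.

The claims on $V_1$, $\nabla V_1$ and $z$ now follow from the expansion and (T2). The claim on $w_h$ follows because the $w_h$ entry of $H$ is $O(q\sqrt L/\sqrt{Nq})$. ∎

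**Lemma C.3.** *Along $\Omega$ we have $|\zeta|=O(L^3)$, each $v_h$ moves by at most $1/2$, and*
$$\frac{\zeta-\zeta^0}{\gamma_2^2}=\frac{\varphi(0)s^2}{4L^9}+O(L^{-1}).$$
*Moreover $|V_2|\le3L^{-3/2}+L^{-4}s$, $|\nabla V_2|\le C$ and $\|\nabla^2V_2\|_{op}=O(L^{-6})$.*

*Proof.* The equations are
$$u_0'=\frac Q{L^2},\qquad\zeta'=\frac{\gamma_2^2u_0}{L^2}\,\partial_\zeta Q,\qquad v_h'=\frac{L^3u_0}N\,\sigma''(L^5v_h+\zeta).$$
Since $0<Q<1$, we have $|u_0|\le3\sqrt L+s/L^2=O(L^3)$. This bounds $V_2$. It also shows that $v_h$ moves by $O(L^{11}/N)$, so (T3) persists with error $2q^{-3}$.

Now $\bar Q(0)=1/2$ and
$$\bar Q'(\zeta)=L^{-5}\int\sigma''(x)\,\varphi\Big(\frac{x-\zeta}{L^5}\Big)dx .$$
Hence $|\bar Q'|\le L^{-5}$ and $|\bar Q''|\le L^{-10}$. It follows that $\zeta'=O(L^{-2})$, and so $|\zeta|=O(L^3)$ throughout. In this range,
$$Q=\tfrac12+O(L^{-2}),\qquad\partial_\zeta Q=\varphi(0)L^{-5}\big(1+O(L^{-4})\big).$$
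Thus $u_0=s/(2L^2)+O(\sqrt L+sL^{-4})$. Integrating $\zeta'$ gives the stated formula, with error $O(sL^{-13/2}+s^2L^{-11})=O(L^{-1})$.

The gradient bound follows from the same estimates. In the Euclidean coordinate $\zeta/\gamma_2$, the $u_0\zeta$ entry of the Hessian is $O(L^{-2}\gamma_2L^{-5})=O(L^{-6})$. The $\zeta\zeta$ entry is $O(L\gamma_2^2L^{-10})=O(L^{-7})$. The blocks involving $v$ have norm $O(L^{11}/\sqrt N)$. ∎

### C.3 All Neurons Die Together

Define $\tau_1,\tau_2$ by $\sinh\tau_1=5L^5$ and $\sinh\tau_2=15L^5$, and put
$$U(\tau)=\exp\Big(-\frac{\varphi(0)\sinh^2\tau}{4L^9}\Big).$$
Then $\tau_2=O(\log L)$ and $\tau_2-\tau_1\ge1$. Since $25\varphi(0)/4>2$, we have $U\le m^{-2}$ on $[\tau_1,\tau_2]$.

**Lemma C.4.** *Let $\vartheta'=\nabla\mathcal V(\vartheta)$ start from a typical neuron. For $0\le\tau\le\tau_2$:*

- *(a) $3/4\le|a|\le CL^5$ and $|\omega-\omega^0|\le CL^5$;*
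- *(b) $\nabla^2\mathcal V\preceq CI$;*
- *(c) $|\omega\cdot\tilde x_\pm-\log U(\tau)|\le\beta+1$;*
- *(d) each $w_h$ and $v_h$ moves by at most $1/2$, while $|z|\le L$ and $|\zeta|\le CL^3$.*

*Proof.* Using $\mathsf R$, we may assume that $a^0=1$. Then $\omega(\tau)=\Omega(s(\tau))$ and $a=s'$, where $s''=V(\Omega(s))$, $s(0)=0$ and $s'(0)=1$.

While $0\le s\le\min\{e^\tau,20L^5\}$, Lemmas C.2 and C.3 give $|s''-s|\le4L^{-3/2}+L^{-4}e^\tau$. Variation of constants yields
$$|s-\sinh\tau|,\ |a-\cosh\tau|\le5L^{-3/2}e^\tau .$$
So $a\ge3/4$, and the assumed range of $s$ persists up to $\tau_2$. Also $a\le C(1+s)$. This gives (a) and (d).

The Hessian of $\mathcal V$ is
$$\begin{pmatrix}0&\nabla V^\top\\ \nabla V&a\nabla^2V\end{pmatrix},$$
so (b) follows from the two lemmas and $0<a\le C(1+s)$.

Finally, $s^2=\sinh^2\tau+O(L^{17/2})$, and $w_\pm$ does not move. By (2) and the two lemmas, $\omega\cdot\tilde x_\pm=b^0+\log U+o(1)$. This gives (c). ∎

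## D Proof of Theorem 3.5

It remains to show that the neurons of the trained network stay close to the independent trajectories of Appendix C. The steps are:

- Write training as the flow of $\mathcal V$, plus a force that fits the sites, plus a small error.
- Use the private coordinates to bound the fitting force on each neuron.
- Show that the fitting force does little work, and close a bootstrap.

From here on, $B$ denotes a quantity $\Gamma^C$ whose exponent may change from line to line but **does not depend on $S$ or $\alpha$**. We choose $S$ last, as a sufficiently large fixed power of $\Gamma$. In particular $S=m^{o(1)}$.

### D.1 Setup

For a clean site $i\in\{+,-\}$, put $\psi_i=\psi_{x_i}$, $y_i=f^*(x_i)$, $\rho_i=\rho(x_i)$ and $U_i=U$. For a pair $i$, put $\psi_i=\frac12(\psi_{x_i^+}+\psi_{x_i^-})$, $y_i=0$, $\rho_i=\rho_*$ and $U_i=1$. Define
$$g_i(\theta)=\frac1{\sqrt m}\sum_j\psi_i(\vartheta_j)+b_0,\qquad\Delta_i(\theta)=\frac{f(x_i^+)-f(x_i^-)}2 .$$
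The population loss is exactly
$$\frac12\sum_{\text{sites}}\rho_i(g_i-y_i)^2+\frac{\rho_*}2\sum_{\text{pairs}}(\Delta_i-\alpha S)^2 .\tag{3}$$

We work in the slow time $\tau=\nu t$, where $\nu=\rho_*\alpha^2S/m$. Set
$$F=\frac1{2\nu}\sum_{\text{sites}}\rho_i(g_i-y_i)^2 .$$
Let $\bar\vartheta_j(\tau)$ follow $\nabla\mathcal V$ from $\vartheta_j^0$, and let $\bar\theta=(\bar\vartheta_1,\dots,\bar\vartheta_m,b_0(0))$. The sampling imbalance among the neurons is measured by
$$Z(\tau)=\sum_{\text{sites}}\frac1{U_i}\bigg(\Big|\frac1m\sum_j\psi_i(\bar\vartheta_j)\Big|+\Big|\frac1m\sum_j(\nabla\psi_i\cdot\nabla\mathcal V)(\bar\vartheta_j)\Big|\bigg).$$

The *tube* at time $\tau$ is the set where $\max_j|\vartheta_j-\bar\vartheta_j(\tau)|\le S^{-1/4}$. Suppose that all neurons are typical and $\tau\le\tau_2$. By Lemma C.4 and (1), in the tube we have
$$|\psi_i|,\ |\nabla\psi_i|,\ \|\nabla^2\psi_i\|_{op}\le BU_i,\qquad\nabla^2\mathcal V\preceq\Lambda I,\tag{4}$$
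where $\Lambda$ is an absolute constant. For the last bound we used that the first three derivatives of $\mathcal V$ are at most $B$ near the trajectories, and that $BS^{-1/4}\le1$. Note that $e^{\Lambda\tau_2}\le B$.

**Lemma D.1.** *With probability $1-o(1)$, all of the following hold.*

1. *Every neuron is typical.*
2. *For each pair, at least $m/100$ neurons start with private coordinate at least $2$.*
3. *$|b_0(0)|$ and $\|f_0\|_\infty$ are at most $\alpha B$.*
4. *The empirical mass of every input is within $L/\sqrt n$ of its true mass.*
5. *$\int_0^{\tau_2}Z^2\,d\tau\le B/m$.*

*Proof.* Item 1 follows from Lemma C.1, and items 2 and 4 from Hoeffding's inequality. Item 3 is trivial under the doubling trick. Otherwise $\alpha=1$, and it follows from Chebyshev's inequality and a union bound over the inputs.

For item 5, note that $\psi_i$ and $\nabla\psi_i\cdot\nabla\mathcal V$ are odd under $\mathsf R$, and that $\mathsf R$ commutes with the flow of $\nabla\mathcal V$. Multiply each summand by the indicator that its neuron is typical. The resulting variables have mean zero and are bounded by $BU_i$. They are independent across neurons, or across twins under the doubling trick. So each average has second moment at most $BU_i^2/m$. Integrate over $\tau$ and apply Markov's inequality. ∎

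We work on this event from now on.

### D.2 The Forces on a Neuron

Let $Y(\theta)$ have blocks $\nabla\mathcal V(\vartheta_j)$ and zero $b_0$ component, so that $\bar\theta'=Y(\bar\theta)$.

**Lemma D.2.** *In the tube,*
$$\theta'=Y(\theta)-\nabla F(\theta)+\mathcal E,\qquad\max_j|\mathcal E_j|\le\frac BS,\qquad|\mathcal E|\le\frac{B\sqrt m}S .$$

*Proof.* The first sum in (3) contributes $-\nabla F$. For the second, Taylor expansion in the spacing of the pair gives $|\Delta_i|\le\alpha B$ and
$$\nabla_{\vartheta_j}\Delta_i=\frac{\alpha c_i}m\Big(\nabla\big[a\,(w\cdot o_i)\,\sigma'(\omega\cdot\tilde p_i)\big](\vartheta_j)+O(B/m)\Big).$$
Also $\Delta_i$ does not depend on $b_0$. Multiply by $\rho_*(\alpha S-\Delta_i)/\nu$ and sum over pairs. The result is $\nabla\mathcal V(\vartheta_j)+O(B/S)$.

It remains to account for finite $n$. Every input has empirical mass at least $1/B$, and the empirical loss decreases, so $\|r_t\|_\infty\le\alpha SB$. By item 4, the empirical and population gradients differ by at most $\alpha SB/\sqrt{nm}$ in each neuron block, and by at most $\alpha SB/\sqrt n$ in $b_0$. Divide by $\nu$ and use $n\ge m^2$, $\alpha\ge1/S$ and $S=m^{o(1)}$. The two errors become at most $1/S$ and $\sqrt m/S$. ∎

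Define the normalized residuals and the size of the fitting force by
$$\lambda_i=\frac{\rho_i(g_i-y_i)U_i}{\nu\sqrt m},\qquad G=\frac{|\nabla F|}{\sqrt m}.$$
Then
$$\nabla_{\vartheta_j}F=\sum_i\lambda_iU_i^{-1}\nabla\psi_i(\vartheta_j).$$
The next lemma says that this force cannot concentrate on a few neurons, however small $U$ becomes. This is where synchronization is used.

**Lemma D.3.** *In the tube, $\sum_i|\lambda_i|\le BG$ and $\max_j|\nabla_{\vartheta_j}F|\le BG$.*

*Proof.* Let $\partial$ denote differentiation in the private coordinate of site $i$. The corresponding component of $\nabla_{\vartheta_j}F$ is $\lambda_iU_i^{-1}\partial\psi_i(\vartheta_j)$.

For a clean site, $|\partial\psi_i|=|a|\sigma'(\omega\cdot\tilde x_i)/L\ge U/B$ for every neuron, by Lemma C.4(a),(c) and (1).

For a pair, consider the $m/100$ neurons of item 2. By Lemma C.4(d), their preactivations at both points of the pair are positive. Hence $|\partial\psi_i|\ge1$ for each of them.

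In either case $|\nabla F|^2\ge m\lambda_i^2/B$. There are at most $B$ sites, which proves the first claim. The second follows from (4). ∎

### D.3 The Network Stays in the Tube

**Lemma D.4.** *If $S$ is a sufficiently large power of $\Gamma$, then $\theta(\tau)$ lies in the tube for all $\tau\le\tau_2$.*

*Proof.* Put $\eta=\theta-\bar\theta$, $\varepsilon=|\eta|/\sqrt m$ and $\mathcal D(\tau)=\int_0^\tau G^2$. Consider the maximal interval $[0,\tau_*]\subset[0,\tau_2]$ on which $\theta$ is in the tube and $\mathcal D\le S^{-1/2}$. We improve both bounds on this interval.

*Step 1: the average displacement.* The function $g_i$ is linear in $b_0$. Taylor's formula and (4) therefore give
$$\eta\cdot\nabla g_i(\theta)=g_i(\theta)-g_i(\bar\theta)+O(BU_i\sqrt m\,\varepsilon^2).$$
Also $|g_i(\bar\theta)-b_0(0)|\le\sqrt m\,U_iZ$. Write
$$g_i(\theta)-b_0(0)=(g_i-y_i)+(y_i-b_0(0)),$$
and apply the inequality $-x(x+x')\le x'^2/4$ to these two terms. This gives
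$$-\frac{\eta\cdot\nabla F}m\le\frac1{4m\nu}\sum_i\rho_i\big(y_i-b_0(0)\big)^2+\sum_i|\lambda_i|\,(Z+B\varepsilon^2)\le\frac BS+BG\,(Z+\varepsilon^2).$$
The last step uses $|y_i-b_0(0)|\le\alpha B$, the definition of $\nu$, and Lemma D.3.

By (4), $\eta\cdot(Y(\theta)-Y(\bar\theta))\le\Lambda|\eta|^2$. Lemma D.2 now yields
$$(\varepsilon^2)'\le(2\Lambda+1+BG)\,\varepsilon^2+B/S+BGZ .$$
By Cauchy–Schwarz, $\int BG\le BS^{-1/4}\le1$ and $\int GZ\le B/\sqrt m$. Grönwall's inequality gives $\varepsilon^2\le B/S$.

*Step 2: the work of the fitting force.* We have
$$\frac{\nabla F\cdot Y}m=\sum_i\frac{\lambda_i}{U_i}\cdot\frac1m\sum_j(\nabla\psi_i\cdot\nabla\mathcal V)(\vartheta_j).$$
By (4), replacing $\vartheta_j$ by $\bar\vartheta_j$ changes each inner average by at most $BU_i\varepsilon$. Lemmas D.2 and D.3 then give
$$\frac{F'}m\le-G^2+BG\,(Z+\varepsilon+1/S)\le-\frac{G^2}2+B\,(Z^2+\varepsilon^2+S^{-2}).$$
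We know that $F\ge0$, and item 3 gives $F(\theta_0)/m\le B/S$. Integrating, and using Step 1 and item 5, we get $\mathcal D\le B/S$.

*Step 3: each neuron.* By (4) and Lemmas D.2 and D.3,
$$|\eta_j|'\le\Lambda|\eta_j|+BG+B/S$$
almost everywhere. Hence $|\eta_j|\le B(\sqrt{\mathcal D}+1/S)\le BS^{-1/2}$.

The exponents in $B$ do not depend on $S$. We may therefore choose $S$ so that $B/S<S^{-1/2}$ and $BS^{-1/2}<S^{-1/4}$. Both defining inequalities are then strict at $\tau_*$, so $\tau_*=\tau_2$. ∎

### D.4 Conclusion of the Proof

*Proof of Theorem 3.5.* Appendix B gives the stated properties of $\rho$ and $f^*$, with $\phi_2=\phi$. Put $T_1=\tau_1/\nu$ and $T_2=\tau_2/\nu$. Enlarging $S$ so that $S\ge\tau_2/\rho_*$, we get $T_2\le m/\alpha^2$. Also $T_2-T_1\ge1/\nu\ge m/(\alpha^2S)$.

The learning statement is Theorem 3.4 with $k=2$ and $\delta=1/m$. Indeed $d$, $M$, $S_0$ and $\sigma_2^{-1}$ are all bounded by powers of $\Gamma$.

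For $t\in[T_1,T_2]$, Lemma D.4 and (4) give
$$|f_t(x_\pm)-b_0(t)|\le B\sqrt m\,U\le Bm^{-3/2}.$$
Therefore $|\langle f_t,\phi_2\rangle_2|\le\frac12|f_t(x_+)-f_t(x_-)|\le1/m$. ∎

*Proof of Corollary 3.6.* With probability $1-o(1)$, $\|f_0\|_\infty$ is polynomial in $d$, $M$ and $\log m$ (Bowman and Montúfar, 2022a, Appendix B.5). So the first claim follows from Theorem 3.4.

For the second, take $\alpha=1$ in Theorem 3.5. At time $T_2\le m$ we have $\langle r_{T_2},\phi_2\rangle_2=-1+O(1/m)$. On the other hand $T_2\ge m^{1-o(1)}$, so the kernel prediction $e^{-\sigma_2T_2}\langle r_0,\phi_2\rangle_2$ is $o(1)$. ∎
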